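# WHAT ACCEPTANCE ALONE CAN BUY: SHARP LIMITS FOR GRADIENT HISTORY IN LANGEVIN SAMPLING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Past gradients can reduce Monte Carlo error by influencing which Langevin proposals are accepted. We ask how small any such rule can make the score component of the error. We answer this for smooth, strongly log concave targets in high dimension $d$, with step size $h$ and error measured through a matrix $W$. For $1/h\ll n\ll d$ steps, the optimal error is asymptotically $2\|W\|_F/\sqrt{hn}$. Accepting every proposal attains it, so history gives no gain, even if future proposals are known. For $n\gg d$, up to any polynomial horizon, the smallest error that can be maintained is asymptotically $\sqrt{2\pi/h}\,\operatorname{tr}W/n$. A probit rule that uses only cached scores attains it. Neither constant depends on the target. The lower bounds allow arbitrary memory and acceptance rates, and they require no invariance or mixing assumption on the rule. The proof for long runs combines an energy budget for accepted noise with time reversal of the Langevin diffusion.

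## 1 INTRODUCTION

The score of a target distribution has mean zero, so its running sum records an imbalance in a sampler's output. A sampler can use that record to correct itself. If the proposal is left unchanged, however, the correction of a $d$ dimensional sum must pass through one binary decision per step. We determine what this restriction costs.

Hu et al. (2026a) tilt the target by the running score average and show that stronger tilts reduce the asymptotic variance of that average. Hu et al. (2026b) add a weight matrix and optimize a bound on the limiting covariance. Spectrally calibrated score repulsion (SC-SRMC; Anonymous, 2026) applies the tilt only in the acceptance step of the Metropolis adjusted Langevin algorithm (MALA). It comes with a finite horizon upper bound under uniform mixing assumptions. These analyses treat particular rules at fixed dimension. Known dimension dependent lower bounds for MALA concern the mixing time of the Markov algorithm (Wu et al., 2022) and do not cover rules with memory.

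Our question is related to online thinning (Dwivedi et al., 2019) and online vector balancing (Alweiss et al., 2021). The closest result is that of Fiedler et al. (2026), extended beyond Gaussian inputs by Jo & Lee (2026). They identify the limit of online sign selection with a Brownian control problem under a drift constraint. Their proof uses the Föllmer coupling, which we also use. In that problem the vectors are independent. Here each decision changes all later scores, and each rejection adds the current score to the sum again.

The paper has three results.

1. We find the optimal order of the score error at every prescribed time beyond the relaxation time, up to any polynomial horizon. For $n\ll d$ we also find its constant.
2. For $n\gg d$, we prove that no acceptance rule maintains an error asymptotically below $\sqrt{2\pi/h}\,\operatorname{tr}W/n$.
3. We give an explicit rule that attains this constant, and we compute its loss when it steers in a different metric.

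## 2 Acceptance rules with memory

### 2.1 Targets, proposals, and score sums

Let $\nu\propto e^{-U}$ be the target on $\mathbb R^d$, with $U\in C^2$ and score $s=-\nabla U$. The symbol $\pi$ always denotes the circle constant. Fix $\kappa\ge1$ and an arbitrarily small $\gamma\in(0,\frac12]$. We let $d\to\infty$ and assume

$$I\preceq\nabla^2U\preceq\kappa I,\qquad d^{\gamma-1}\le h\le d^{-\gamma},\qquad 0\preceq W\preceq I,\qquad \operatorname{tr}W\ge\gamma d. \tag{1}$$

All horizons are at most $d^{1/\gamma}$. The step range includes the usual MALA scales $d^{-1/3}$ and $d^{-1/2}$. A fixed preconditioner is absorbed by a linear change of variables.

Start from $X_0\sim\nu$ and draw independent $Z_k\sim\mathcal N(0,I)$. The state and score sum are

$$X_{k+1}=X_k+A_k\Big\{\frac h2s(X_k)+\sqrt h\,Z_k\Big\},\qquad S_n=\sum_{k=0}^{n-1}s(X_k). \tag{2}$$

An *acceptance rule* chooses $A_k\in\{0,1\}$ as any measurable function of $X_0,Z_0,\dots,Z_k$ and an independent random seed. It may know the target and the horizon. MALA is such a rule, and so is SC-SRMC with any strength, warmup, and cap.

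The error after $n$ steps is $|WS_n|/n$, where $|\cdot|$ is the Euclidean norm. "With high probability" means with probability tending to one along any sequence of instances satisfying (1). Constants $c,C>0$ depend only on $\kappa$, $\gamma$, and fixed tolerances.

### 2.2 A probit rule with a radial cap

Choose a steering matrix $H$ with $0\preceq H\preceq I$ and $\operatorname{tr}H\ge\gamma d$, and fix $\eta>0$. Let $\Pi_a$ denote projection onto the centered ball of radius $a$. Set

$$M_k=\frac{\sqrt h}{4}S_k-\frac{X_k-X_0}{\sqrt h},\qquad r=(1+\eta)\sqrt{\frac\pi8}\operatorname{tr}H,\qquad u_k=\Pi_1\Big(\frac{HM_k}{r}\Big). \tag{3}$$

With independent $\zeta_k\sim\mathcal N(0,1)$, accept exactly when

$$u_k\cdot Z_k+\sqrt{1-|u_k|^2}\,\zeta_k>0. \tag{4}$$

The conditional acceptance probability is always $\frac12$. The rule needs one product with $H$ per step and no additional gradients. Its linear feedback follows the idea of the self-balancing walk (Alweiss et al., 2021), and its cap follows SC-SRMC.

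## 3 Theory in high dimension

The benchmark is the unadjusted Langevin algorithm (ULA), which accepts every proposal. It satisfies

$$S_n=\frac2h(X_n-X_0)-\frac2{\sqrt h}\sum_{k<n}Z_k,\qquad \mathbb E|X_n|^2\le Cd.$$

Hence, whenever $nh\to\infty$,

$$|WS_n|=(1+o_{\mathbb P}(1))\,2\sqrt{n/h}\,\|W\|_F. \tag{5}$$

**Theorem 1 (Error at a prescribed time).** Suppose $nh\to\infty$.

(a) With high probability, all $2^n$ decision sequences simultaneously satisfy

$$|WS_n|\ge\big(1-o(1)-C\sqrt{n/d}\big)\,2\sqrt{n/h}\,\|W\|_F.$$

(b) Every acceptance rule satisfies $|WS_n|\ge c\sqrt{d\min(n,d)/h}$ with high probability.

Part (a) shows that history cannot improve on (5) while $n\ll d$. Part (b) bounds the mean squared error per coordinate below by a constant times $\min\{1/(hn),\,d/(hn^2)\}$. The exact constant for long runs comes from the following limit on how far selection can shift a Gaussian vector.

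**Lemma 1 (Energy of an accepted proposal).** Let $\mu$ be a probability law with density at most $m$ relative to $\mathcal N(0,I)$. Its mean has squared norm at most $\frac2\pi(m-1)$. Moreover, $z\sim\mu$ can be coupled with a standard Brownian motion $\beta$ so that $\mathbb E\exp\{|z-\beta(1)|^2/8\}\le\sqrt m$.

**Theorem 2 (Error maintained over time).** Fix $\eta\in(0,1)$. Suppose either that $b=0$ and $n/d\to\infty$, or that $n/(d\log d)\to\infty$ with any deterministic $b$. Every acceptance rule satisfies, with high probability,

$$\max_{b\le k\le b+n}|WS_k|\ \ge\ (1-\eta)\sqrt{\frac{2\pi}{h}}\,\operatorname{tr}W. \tag{6}$$

The same bound holds with $S_k-S_b$ in place of $S_k$, which covers burnin.

We outline the argument here and prove it in Appendix C. Suppose $|WS_k|\le\rho$ throughout the window. Summation by parts and Stein's identity force $\sum_kWS_k\cdot(X_{k+1}-X_k)\approx n\operatorname{tr}W$. Time reversal removes the Langevin drift from this sum, so selection of the noise must supply it. If $N$ proposals are accepted, Lemma 1 limits that supply to

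$$\rho\sqrt h\,\sqrt{N\cdot\tfrac2\pi(n-N)}\ \le\ \rho\,n\sqrt{h/(2\pi)}.$$

The last inequality is an equality at acceptance rate $\frac12$, the rate of rule (4).

**Theorem 3 (Attainment).** Rule (4) has the following properties.

(a) With high probability, $|HS_k|\le(1+\eta)\sqrt{2\pi/h}\,\operatorname{tr}H$ for all $k\le d^{1/\gamma}$.

(b) If $H\succeq\gamma I$ and $n/d\to\infty$, then

$$|WS_n|^2=(1+\eta+o_{\mathbb P}(1))\,\frac{2\pi}{h}\,\operatorname{tr}H\,\operatorname{tr}(WH^{-1}W).$$

(c) For every $k$, the squared 2-Wasserstein distance from the law of $X_k$ to $\nu$ is at most $C(hd+1/h)$.

Taking $H=W$ shows that (6) is sharp for every target satisfying (1). Rule (4) does not preserve $\nu$ exactly, but part (c) shows that its bias per coordinate vanishes. The lower bounds apply to exact and inexact rules alike.

## 4 Observable error and target geometry

For a vector observable $f$, let $B_f=\operatorname{Cov}_\nu(f,s)\operatorname{Cov}_\nu(s)^{-1}$. The error of its sample mean is $B_fS_n/n$ plus the average of a residual (Mira et al., 2013; Anonymous, 2026). Our results describe the first term, with $W$ proportional to $(B_f^{\mathsf T}B_f)^{1/2}$, whenever this matrix satisfies (1) after scaling. The Frobenius norm of $B_f$ governs short runs, and its nuclear norm governs long runs.

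For $n\gg d$, the largest factor by which the squared error can be kept below that of ULA is asymptotically

$$\frac2\pi\cdot\frac{n}{d_{\mathrm{eff}}},\qquad d_{\mathrm{eff}}=\frac{(\operatorname{tr}W)^2}{\|W\|_F^2}. \tag{7}$$

For the coordinate means of a Gaussian target with covariance $\Sigma$, the residual vanishes and $W=\Sigma$. The optimal maintained error of the sample mean itself is therefore $\sqrt{2\pi/h}\,\operatorname{tr}\Sigma/n$.

Theorem 3(b) also compares steering directions. On this target, the SC-SRMC tilt favors steps along $\Sigma^{-1}S_k$. The inverse Fisher weight of Hu et al. (2026b) favors steps along $S_k$. Table 1 gives the cost of using these directions within rule (4). It does not describe those two algorithms themselves.

*Table 1: The steering metric affects the long run error. Entries give the squared error of rule (4) relative to the optimum as $\eta\to0$. The last two columns use precision eigenvalues spaced geometrically in $[1,\kappa]$, with $d\to\infty$.*

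| Steering matrix | Ratio | Geometric spectrum | $\kappa=400$ |
|---|---|---|---|
| $H\propto\Sigma^{-1}$ | $\operatorname{tr}\Sigma^{-1}\operatorname{tr}\Sigma^3/(\operatorname{tr}\Sigma)^2$ | $(\kappa+1+\kappa^{-1})/3$ | 134 |
| $H=I$ | $d\operatorname{tr}\Sigma^2/(\operatorname{tr}\Sigma)^2$ | $\frac{(\kappa+1)\log\kappa}{2(\kappa-1)}$ | 3.0 |
| $H=\Sigma$ | 1 | 1 | 1 |

## 5 Conclusion

History that acts only through acceptance needs order $d$ steps before it can reduce the score error below that of ULA. After that, the best maintained gain is (7), and a probit rule reaches it. No choice of tilt strength, warmup, or cap passes these limits.

The results concern ordinary sample means, so they do not restrict control variates or modified proposals. Two questions remain open. For $n$ of order $d$ or larger, we determine the optimum at a single prescribed time only up to a constant. We also do not know whether a rule with exactly correct marginals can attain (6).

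## Reproducibility statement

The paper contains no experiments. Appendix A states the standard tools and proves Lemma 1. Appendices B, C, and D prove Theorems 1, 2, and 3.

## A Standard tools and proof of Lemma 1

### A.1 Standard tools

Translate so that $U$ is minimized at zero. Write $\|Y\|_p=(\mathbb E|Y|^p)^{1/p}$. Integration by parts gives $\mathbb E_\nu[s(X)X^{\mathsf T}]=-I$, and hence $\mathbb E_\nu|X|^2\le d$.

*Concentration* (Bakry et al., 2014). Under $\nu$ or a standard Gaussian law, an $L$-Lipschitz function $g$ satisfies

$$\operatorname{Var}g\le L^2,\qquad \mathbb P(g-\mathbb Eg\ge t)\le e^{-t^2/(2L^2)}. \tag{8}$$

*Martingale moments* (Ricard & Xu, 2016). For random vectors with $\mathbb E[Y'\mid Y]=0$ and $p\ge2$,

$$\|Y+Y'\|_p^2\le\|Y\|_p^2+(p-1)\|Y'\|_p^2. \tag{9}$$

For $p=\log d$, Markov's inequality gives $\mathbb P(|Y|>e^D\|Y\|_p)\le d^{-D}$. Up to a constant, such a moment bound therefore holds with high probability simultaneously for polynomially many variables.

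*Synchronous coupling* (as in Durmus & Moulines, 2019). For large $d$, the map $T(x)=x+\frac h2s(x)$ fixes zero and has Lipschitz constant at most $\varrho=1-h/2$. One step of length $h$ of the stationary diffusion $dV=\frac12s(V)\,dt+dB$ differs from its Euler step by at most $Ch\sqrt{hd}$ in $L^2$. Consider ULA driven by the same Brownian increments, started on the diffusion or in the infinite past. Summing a geometric series shows that it stays within $C\sqrt{hd}$ of the diffusion in $L^2$.

### A.2 Proof of Lemma 1

The case $m=1$ is trivial. Otherwise let $\varphi,\Phi$ be the standard normal density and distribution function, and choose $t$ with $1-\Phi(t)=a:=1/m$. Among densities bounded by $m$, the mean in a given direction is largest for $m$ times the indicator of a half space. The mean therefore has norm at most $\varphi(t)/a$.

The square of half side $|t|$ lies in the disc of radius $\sqrt2|t|$, so $(2\Phi(t)-1)^2\le1-e^{-t^2}$. This rearranges to $\varphi(t)^2\le\frac2\pi a(1-a)$ and proves the first claim.

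Let $f\le m$ be the relative density of $\mu$. Föllmer's construction (Föllmer, 1985; Lehec, 2013) gives a Brownian motion $\beta$ and an adapted drift $\omega$ such that $z=\beta(1)+\int_0^1\omega\,dt$ has law $\mu$ and

$$\log f(z)=\int_0^1\omega\cdot d\beta+\frac12\int_0^1|\omega|^2dt.$$

Consequently

$$e^{|z-\beta(1)|^2/8}\le e^{\frac18\int|\omega|^2}=\sqrt{f(z)}\;e^{-\frac12\int\omega\cdot d\beta-\frac18\int|\omega|^2}.$$

The last factor is a stochastic exponential and has expectation at most one. ∎

## B Proof of Theorem 1

### B.1 A fixed decision sequence

Fix the decisions. The accepted noises $z_0,z_1,\dots$ are then independent standard Gaussians. Pad them with further independent ones. Add noises $z_{-1},z_{-2},\dots$ that are common to all decision sequences, and let $\tilde x_{i+1}=T(\tilde x_i)+\sqrt h\,z_i$, $i\in\mathbb Z$, be stationary ULA. By Appendix A.1, we may couple $X_0$ to the past noises so that $|X_0-\tilde x_0|\le h^{1/4}\sqrt d$ with high probability.

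Let $w_j$ count the times $0\le k<n$ that are preceded by exactly $j$ acceptances. These weights are deterministic and sum to $n$. Define

$$F=W\sum_jw_js(\tilde x_j),\qquad t_i=\sum_{j\ge i}w_j\varrho^{j-i},\qquad \sigma^2=h\sum_{i\in\mathbb Z}t_i^2.$$

Contraction shows that $F$ is $\kappa\sqrt h\,t_{i+1}$-Lipschitz in $z_i$. It is therefore $\kappa\sigma$-Lipschitz in the whole noise sequence. The indices $i\le0$ give $\sigma\ge t_0$, so

$$|WS_n-F|\le\kappa t_0|X_0-\tilde x_0|\le\kappa\sigma h^{1/4}\sqrt d. \tag{10}$$

We need two lower bounds on $\|F\|_2$. Write $J_{j,i}=\partial\tilde x_j/\partial\tilde x_i$.

*Comparison with the Lipschitz constant.* Put $\phi_j=h\sum_{i\le j}\varrho^{j-i}t_i$. Then $\sum_jw_j\phi_j=\sigma^2$, and Young's inequality gives $\sum\phi_j^2\le4\sum t_i^2$. Define symmetric matrices

$$P_i=\frac{\phi_{i+1}I-\phi_i\nabla T(\tilde x_i)}{\sqrt h}=\sqrt h\Big[t_{i+1}I+\frac{\phi_i}2\{\nabla^2U(\tilde x_i)-I\}\Big].$$

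Each $P_i$ depends only on noises before $z_i$, and $\sum_i\|P_i\|_{\mathrm{op}}^2\le C\sigma^2$. Thus $\Theta=\sum_iP_iz_i$ has mean zero and satisfies $\|W\Theta\|_2\le C\sigma\|W\|_F$.

The sum $\sum_{i<j}\sqrt h\,J_{j,i+1}P_i$ telescopes to $\phi_jI$. Gaussian integration by parts therefore gives

$$\mathbb E[s(\tilde x_j)\Theta^{\mathsf T}]=-\phi_j\,\mathbb E\nabla^2U(\tilde x_j).$$

It follows that $\mathbb E[F\cdot W\Theta]\le-\sigma^2\|W\|_F^2$. Since $\|W\|_F\ge\gamma\sqrt d$, the Cauchy–Schwarz inequality yields

$$\|F\|_2\ge c\,\sigma\sqrt d. \tag{11}$$

*The sharp bound.* Choose an integer $m$ with $1/h\ll m\ll n$, and let $\Theta'=\sum_{i=-m}^{n-1}z_i$. For $0\le j<n$, stationarity and the ULA recursion give

$$\mathbb E[s(\tilde x_j)\Theta'^{\mathsf T}]=\sum_{l=1}^{j+m}\mathbb E[s(\tilde x_l)z_0^{\mathsf T}]=\frac2h\mathbb E[(\tilde x_{j+m+1}-\tilde x_1)z_0^{\mathsf T}]=-\frac2{\sqrt h}\big(I-\mathbb EJ_{j+m+1,1}\big).$$

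The last Jacobian has norm at most $\varrho^m=o(1)$. Also $\|W\Theta'\|_2=\sqrt{n+m}\,\|W\|_F$. By Cauchy–Schwarz, uniformly in the decisions,

$$\|F\|_2\ge(1-o(1))\,2\sqrt{n/h}\,\|W\|_F. \tag{12}$$

### B.2 Short runs

By (8), $|F|\ge\|F\|_2-\kappa\sigma(1+\sqrt{2n})$ except with probability $e^{-n}$. Take a union bound over the $2^n$ sequences. Equations (10) and (11) then give

$$|WS_n|\ge\big(1-C\sqrt{n/d}-Ch^{1/4}\big)\|F\|_2$$

for all of them. Together with (12), this proves part (a).

### B.3 Longer runs

Let $k=\lfloor c_1d\rfloor$ for a small constant $c_1$, and let $l=\lceil1/h\rceil$. Part (a) covers $n\le k$, so assume $n>k$. The *record* of a run consists of its last $k$ decisions and the times of the $l$ preceding acceptances, or of all preceding acceptances if there are fewer. There are at most $2^k(n+1)^l=2^ke^{o(d)}$ records.

Fix a record with $l$ such acceptances, the first at step $\tau$. Consider the trajectory that follows the rule before step $\tau$ and the record afterward. It equals the true trajectory whenever the true run has this record.

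Condition on the history before $Z_\tau$ is drawn, and count acceptances from $\tilde x_0=X_\tau$. Then $WS_n$ is a constant plus a sum of the form $F$, driven by fresh noises. The Lipschitz bound and the proof of (11) apply with $t_i$ replaced by zero for $i\le0$. The constant has no effect because $\mathbb E\Theta=0$. By (8),

$$|WS_n|\ge c\,\sigma\sqrt d$$

except with probability $e^{-c_2d}$, where $c_2$ does not depend on $c_1$.

A record with fewer than $l$ earlier acceptances determines all decisions. The same bound then follows from (8), (10), and (11). For small $c_1$, a union bound covers all records.

In either case, each of the last $k$ states contributes at least $\sum_{i<l}\varrho^i\ge c/h$ to the sum of the $t_i$ over one common set of at most $k+2l$ indices. By Cauchy–Schwarz,

$$\sigma^2\ge\frac{ck^2}{h(k+2l)}\ge\frac{cd}h.$$

This proves part (b). ∎

## C Proof of Theorem 2

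### C.1 Embedding the accepted moves in a diffusion

Let $x_0,x_1,\dots$ be the successive distinct states of a rule. Let $w_i\ge1$ be the number of proposals made from $x_i$, and let $z_i$ be the accepted noise. Thus $x_{i+1}=T(x_i)+\sqrt h\,z_i$. We may force acceptance so that $w_i\le d^{1/\gamma}+1$, since this changes nothing within the horizon.

We use two initializations, each with an auxiliary point $V_0$.

- **Start I:** $x_0=V_0\sim\nu$.
- **Start II:** $x_0$ is deterministic, $|x_0|\le3\sqrt d$, and $V_0\sim\mathcal N(x_0,hI)$ is independent of the run.

In both cases $x_0$ is a function of $V_0$.

Let $\mathcal G_i$ contain the history on arrival at $x_i$, including the auxiliary variables constructed so far. Put

$$m_i=\mathbb E[w_i\mid\mathcal G_i],\qquad c_i=\mathbb E[z_i\mid\mathcal G_i].$$

The event $\{w_i\ge j\}$ is decided before the $j$th proposal from $x_i$ is drawn. Summing over $j$ shows that the conditional law of $z_i$ has relative density at most $m_i$.

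Given $\mathcal G_i$ and $z_i$, draw $\beta_i$ from the coupling of Lemma 1 using fresh randomness, and include it in $\mathcal G_{i+1}$. Then $\beta_i$ is a Brownian motion independent of $\mathcal G_i$. Define $\xi_i=\beta_i(1)+c_i$. Lemma 1 and Jensen's inequality give

$$|c_i|^2\le\min\{\tfrac2\pi(m_i-1),\,C\log d\},\qquad \mathbb E[z_i-\xi_i\mid\mathcal G_i]=0,\qquad \|z_i-\xi_i\|_{\log d}\le C\sqrt{\log d}. \tag{13}$$

Concatenate the paths $\sqrt h\,\beta_i(\cdot/h)$ into a Brownian motion $B$, and solve

$$dV_t=\tfrac12s(V_t)\,dt+h^{-1/2}c_{\lfloor t/h\rfloor}\,dt+dB_t.$$

Write $v_i=V_{ih}$. The forward noise $\xi_i$ satisfies the first identity below, and the second defines the backward noise $\xi_i^*$:

$$\sqrt h\,\xi_i=v_{i+1}-v_i-\frac12\int_{ih}^{(i+1)h}s(V_t)\,dt,\qquad \sqrt h\,\xi_i^*=v_{i+1}-v_i+\frac12\int_{ih}^{(i+1)h}s(V_t)\,dt. \tag{14}$$

The points $v_j$ need not be close enough to $x_j$ to replace them in the score sum. We therefore use a more accurate approximation that still depends on only a short piece of $V$. Let $\ell=\lceil(\log d)/h\rceil$.

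For $j\ge\ell$, obtain $y_j$ from $v_{j-\ell}$ by applying $x\mapsto T(x)+\sqrt h\,\xi_i$ for $i=j-\ell,\dots,j-1$. For $j<\ell$, apply these maps to $x_0$ for $i=0,\dots,j-1$. Each $y_j$ is a function of $V$ on $[0,jh]$. For $j\ge\ell$, it is a function of $V$ on $[(j-\ell)h,jh]$.

Call $x$ *typical* if

$$|x|\le3\sqrt d\qquad\text{and}\qquad|x^{\mathsf T}Ws(x)+\operatorname{tr}W|\le d/\log d.$$

**Lemma 2 (Tracking).** Under either start, with high probability, for all $i,j\le d^{1/\gamma}$,

$$\sup_{ih\le t\le(i+1)h}|V_t|\le C\sqrt d,\qquad |y_i-x_i|\le C\log d,\qquad |y_i-v_i|\le C\sqrt{hd},$$

and $|v_j-v_i|\le C\sqrt{|j-i|hd}$ whenever $|j-i|\le1/h$. Under Start I, all these $x_i$ are also typical.

*Proof.* Let $V^\circ$ be the stationary diffusion driven by $B$ without the added drift. Start it at $V_0$ under Start I, and at an independent draw from $\nu$ under Start II. Strong convexity and (13) give

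$$|V_t-V_t^\circ|\le|V_0-V_0^\circ|+C\sqrt{(\log d)/h},$$

and the last term is $o(\sqrt d)$.

By (8), Lévy's maximal inequality, and a union bound, the following hold with high probability for all relevant indices:

$$|V^\circ_{ih}|\le2\sqrt d,\qquad \sup_t|\beta_i(t)|\le2\sqrt d,\qquad \Big|\sum_{i\le l<j}\beta_l(1)\Big|\le2\sqrt{(j-i)d}. \tag{15}$$

Also $|V_0-x_0|\le2\sqrt{hd}$. Thus $|v_i|\le C\sqrt d$, and Grönwall's inequality gives $|V_t-v_i|\le C\sqrt{hd}$ during step $i$. Summing drift and noise gives the bound on $|v_j-v_i|$.

Let $\tilde x_0=x_0$ and $\tilde x_{i+1}=T(\tilde x_i)+\sqrt h\,\xi_i$. The $v_i$ obey the same recursion up to an error $Ch\sqrt{hd}$ per step. Contraction gives $|\tilde x_i-v_i|\le C\sqrt{hd}$, and then $|y_i-\tilde x_i|\le C\varrho^\ell\sqrt{hd}\le C$.

For $p=\log d$, (9) and (13) give

$$\|x_{i+1}-\tilde x_{i+1}\|_p^2\le\varrho^2\|x_i-\tilde x_i\|_p^2+Ch\log^2d.$$

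Hence $|x_i-\tilde x_i|\le C\log d$ for all $i$ with high probability. Both bounds on $y_i$ follow.

The function $x^{\mathsf T}Ws(x)$ has mean $-\operatorname{tr}W$ under $\nu$, and its gradient has norm at most $2\kappa|x|$. Composing it with $\Pi_{2\sqrt d}$ makes it $C\sqrt d$-Lipschitz and changes its mean by $o(1)$. By (8), with high probability its value at every $V^\circ_{ih}$ is within $d^{2/3}$ of $-\operatorname{tr}W$. Under Start I, the bounds above give $|x_i-V^\circ_{ih}|\le d^{1/2-\gamma/3}$ for large $d$, so $x_i$ is typical. ∎

### C.2 Reduction and energy budget

Shortening the window only decreases the maximum in (6), so assume $n\le d\log^2d$. Set

$$\rho=(1-\eta)\sqrt{2\pi/h}\,\operatorname{tr}W\asymp d/\sqrt h.$$

Suppose the theorem fails. By Lemma 2, along a subsequence, the event

$$E=\big\{|W(S^\circ+S_k)|\le\rho\text{ and }X_k\text{ is typical for all }0\le k\le n\big\}$$

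has probability bounded away from zero in one of the following settings. If $b=0$, use Start I and $S^\circ=0$. Otherwise, condition on a suitable history up to time $b$ and reset the clock. This gives Start II with a deterministic $S^\circ$, equal to the old $S_b$ or to zero in the burnin version. We show that $\mathbb P(E)\to0$.

A typical state has $|Ws(x)|\ge c\sqrt d$. On $E$, no state can therefore be held for more than $C\rho/\sqrt d$ steps before time $n$. We may force acceptance at proposal number $w_*=\lfloor C\rho/\sqrt d\rfloor+1$ without decreasing $\mathbb P(E)$. Note that $w_*=O(\sqrt{d/h})=o(n)$. From now on, Appendix C.1 is applied to this modified rule.

Let $N$ be the largest integer with $\sum_{i<N}w_i\le n$, so that $\sum_{i<N}w_i=n-o(n)$. Since $\{i\le N\}\in\mathcal G_i$, martingale orthogonality gives

$$\mathbb E\Big[\sum_{i\le N}(m_i-w_i)\Big]^2\le\mathbb E\sum_{i\le N}w_i^2\le w_*(n+w_*)=o(n^2).$$

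By (13), with high probability,

$$\sum_{i<N}|c_i|^2\le\frac2\pi(n-N)+o(n). \tag{16}$$

Let $p_0$ be the density of $V_0$, and define

$$\Lambda_j=\log\frac{p_0(V_0)}{\nu(V_0)}+\sum_{i<j}\Big\{c_i\cdot\beta_i(1)+\frac12|c_i|^2\Big\}.$$

The process $e^{-\Lambda_j}$ is a martingale with mean one. Let $\mathbb Q$ have this density on $\mathcal G_j$, for $j\le n$. Applying the Cameron–Martin formula one step at a time shows that $V$ is the stationary Langevin diffusion under $\mathbb Q$.

The first term of $\Lambda_j$ is zero under Start I. Under Start II, we have $p_0\le(2\pi h)^{-d/2}$ and $\nu(x)\ge(2\pi)^{-d/2}e^{-\kappa|x|^2/2}$. That term is then at most $Cd\log d=o(n)$ with high probability. By (13) and Doob's inequality, the martingale term is $O_{\mathbb P}(\sqrt{n\log d})$, uniformly in $j\le n$.

Fix a small $\varepsilon>0$. With high probability,

$$\Lambda_N\le\frac{n-N}{\pi}+\varepsilon n. \tag{17}$$

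Moreover, (14), (15), and (16) give

$$\Big|\sum_{i<N}\xi_i^*\Big|\le\frac{2|v_N-v_0|}{\sqrt h}+2\sqrt{nd}+\Big(N\sum_{i<N}|c_i|^2\Big)^{1/2}\le n. \tag{18}$$

Let $E'$ be the intersection of $E$ with the high probability events above, including that of Lemma 2. It suffices to show that $\mathbb P(E')\to0$.

### C.3 Consequences of a small score sum

Fix an outcome in $E'$. All estimates in this subsection are uniform over such outcomes.

*Few weight sequences suffice.* We use Maurey's sampling argument (Pisier, 1981). Keep each of the $\sum_{i<N}w_i$ time steps independently with probability $\sqrt h$. Let $\hat w_i$ be $h^{-1/2}$ times the number kept at $x_i$, and put $\hat w_i=0$ for $i\ge N$. By the inequalities of Chebyshev and Kolmogorov, some realization satisfies

$$\sum_i\hat w_i=n+o(n),\qquad \max_{i<N}\Big|\sum_{j\le i}(\hat w_j-w_j)s(x_j)\Big|\le Ch^{-1/4}\sqrt{nd}.$$

Choose one. The integers $\sqrt h\,\hat w_i$ sum to at most $2n\sqrt h=o(n)$. The pair $(N,\hat w)$ therefore belongs to a deterministic set of size $e^{o(n)}$.

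*Forward sums.* Define

$$F_i=S^\circ+\sum_{0\le j\le i}\hat w_js(y_j),\qquad -1\le i<N.$$

This differs from the true sum $S^\circ+\sum_{j\le i}w_js(x_j)$ by at most $Ch^{-1/4}\sqrt{nd}+Cn\log d$. The difference is $o(\rho)$, because $n\le d\log^2d$ and $h\le d^{-\gamma}$. Hence $|WF_i|\le(1+o(1))\rho$.

*Local weights are small.* Take a small constant $c_0$ and indices $i\le j<N$ with $j-i\le c_0/h$. Typicality and Lemma 2 give $v_i^{\mathsf T}Ws(y_l)\le-\gamma d/2$ for $i\le l\le j$. Therefore

$$\frac{\gamma d}2\sum_{l=i}^j\hat w_l\le|v_i|\,|W(F_j-F_{i-1})|\le C\rho\sqrt d.$$

It follows that any $\ell$ consecutive weights sum to at most $C\rho(\log d)/\sqrt d$.

*Backward sums.* For $0\le i<N$, define

$$R_i=\sum_{i<j\le i+\ell}\hat w_js(v_j)+\sum_{j>i+\ell}\hat w_js(y_j),\qquad F_i^*=F_{N-1}-R_i.$$

For fixed $(N,\hat w)$, the vector $R_i$ depends only on $V$ over $[(i+1)h,Nh]$. Also

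$$F_i^*-F_i=\sum_{i<j\le i+\ell}\hat w_j\{s(y_j)-s(v_j)\}. \tag{19}$$

The local weight bound shows that (19) has norm at most $C\rho\sqrt h\log d=o(\rho)$. With $\rho'=(1+\varepsilon)\rho$, both $|WF_i|$ and $|WF_i^*|$ are thus at most $\rho'$ for large $d$.

*Stein's identity.* Summation by parts and typicality give

$$\sum_{i<N}WF_i\cdot(v_{i+1}-v_i)=WF_{N-1}\cdot v_N-WS^\circ\cdot v_0-\sum_{j<N}\hat w_j\,v_j^{\mathsf T}Ws(y_j)=n\operatorname{tr}W+o(nd).$$

Here the boundary terms are $O(\rho\sqrt d)=o(nd)$.

By (14), any sum of at most $\ell$ consecutive vectors $\sqrt h\,\xi_i^*$ has norm at most $C\sqrt d\log d$. Inserting (19) and exchanging the order of summation gives

$$\Big|\sqrt h\sum_{i<N}W(F_i^*-F_i)\cdot\xi_i^*\Big|\le Cn\sqrt{hd}\,\sqrt d\log d=o(nd).$$

Since $\sqrt h(\xi_i+\xi_i^*)=2(v_{i+1}-v_i)$, we conclude that

$$\sum_{i<N}\big(WF_i\cdot\xi_i+WF_i^*\cdot\xi_i^*\big)=(2+o(1))\frac{n\operatorname{tr}W}{\sqrt h}. \tag{20}$$

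### C.4 Time reversal

We bound (20) by splitting it into forward and backward martingales, following Lyons & Zheng (1988). The resulting inequality is similar in spirit to bounds on currents in stochastic thermodynamics (Gingrich et al., 2016).

Take an $\varepsilon$-net of the unit ball with at most $(3/\varepsilon)^d=e^{o(n)}$ points. A *label* is a triple $(N,\hat w,q)$, with $(N,\hat w)$ in the deterministic set from Appendix C.3 and $q$ in the net. There are $e^{o(n)}$ labels. For each fixed label, define on the whole probability space

$$Y^+=\sum_{i<N}\Pi_1\Big(\frac{WF_i}{\rho'}\Big)\cdot\xi_i,\qquad Y^-=\sum_{i<N}\Pi_{1+\varepsilon}\Big(q-\frac{WR_i}{\rho'}\Big)\cdot\xi_i^*.$$

Under $\mathbb Q$, the vector $\xi_i$ is standard Gaussian and independent of $V$ on $[0,ih]$. That part of the path determines $F_i$. By reversibility, $\xi_i^*$ is standard Gaussian and independent of $V$ on $[(i+1)h,Nh]$. That part determines $R_i$. The exponential supermartingale bound, applied in the two time directions, gives

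$$\mathbb Q\big(Y^++Y^->(2+\varepsilon)\sqrt{2N\lambda}\big)\le2e^{-\lambda}.$$

Take $\lambda=(n-N)/\pi+2\varepsilon n$. Then $2N\lambda\le n^2\{1/(2\pi)+4\varepsilon\}$. For a fixed label, the displayed event belongs to $\mathcal G_N$. Its intersection with the event (17), at that value of $N$, thus has $\mathbb P$-probability at most $2e^{-\varepsilon n}$.

A union bound shows that, with high probability, every label whose $N$ satisfies (17) obeys

$$Y^++Y^-\le(2+\varepsilon)\,n\sqrt{\frac1{2\pi}+4\varepsilon}. \tag{21}$$

On $E'$, use the realized $N$, the weights from Appendix C.3, and a net point with $|q-WF_{N-1}/\rho'|\le\varepsilon$. Both projections are inactive for this label. Equations (18) and (20) give

$$Y^++Y^-\ge(2+o(1))\frac{n\operatorname{tr}W}{\sqrt h\,\rho'}-\varepsilon n=\frac{(2+o(1))\,n}{(1+\varepsilon)(1-\eta)\sqrt{2\pi}}-\varepsilon n.$$

If $\varepsilon$ is small relative to $\eta$, this contradicts (21) for large $d$. Therefore $\mathbb P(E')\to0$. ∎

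## D Proof of Theorem 3

### D.1 Separating the decision from the noise

Let $g_k$ be the left side of (4). Draw independent $g_k'\sim\mathcal N(0,1)$ and put

$$\xi_k=Z_k+(g_k'-g_k)u_k.$$

Given the past, $g_k$ is standard normal, and $Z_k-g_ku_k$ is independent of it with covariance $I-u_ku_k^{\mathsf T}$. The pairs $(g_k,\xi_k)$ are therefore independent standard Gaussian vectors. In particular, the $A_k$ are fair coins, independent of the whole sequence $(\xi_k)$.

Let $\tilde X_k$ follow (2) from $X_0$ with the same decisions and with $\xi_k$ in place of $Z_k$. Given the decisions, it is ULA run for a fixed number of steps. Appendix A.1 bounds its Wasserstein distance to $\nu$ by $C\sqrt{hd}$. Inequality (9) gives $\|\tilde X_k\|_p\le C\sqrt{pd}$ for $2\le p\le d$.

Each acceptance contracts $|X_k-\tilde X_k|$ by $\varrho$ and adds at most $\sqrt h(|g_k|+|g_k'|)$. These additions are independent of the decisions, so $\|X_k-\tilde X_k\|_p\le C\sqrt{p/h}$. This proves part (c) and gives $\|X_k\|_p\le C\sqrt{pd}$.

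Equations (2) and (3) yield

$$M_{k+1}-M_k=\frac{\sqrt h}4(1-2A_k)s(X_k)-A_kZ_k=-\frac{u_k}{\sqrt{2\pi}}-A_k\xi_k+e_k, \tag{22}$$

where

$$e_k=\frac{\sqrt h}4(1-2A_k)s(X_k)-\Big\{A_k(g_k-g_k')-\frac1{\sqrt{2\pi}}\Big\}u_k.$$

The $e_k$ are martingale differences, and $\|e_k\|_p^2\le Cphd$.

### D.2 The linear recursion

Set $\lambda=1/(\sqrt{2\pi}\,r)\asymp1/d$, and define

$$L_k=\sum_{j<k}(I-\lambda H)^{k-1-j}(-A_j\xi_j+e_j).$$

Let $D=H$, or let $D=W$ when $H\succeq\gamma I$. Put $D_j=D(I-\lambda H)^j$. In both cases $\|D_j\|_{\mathrm{op}}\le\min\{1,C/(\lambda j)\}$, so $\sum_j\|D_j\|_{\mathrm{op}}^2\le Cd$.

By (9) with $p=\log d$, the contribution of the $e_j$ to $DL_k$ has $L^p$ norm at most $Cp\sqrt h\,d=o(d)$.

Given the decisions, the remaining contribution is a centered Gaussian vector. Its covariance has operator norm at most $Cd$ and trace $\sum_{j<k}A_{k-1-j}\|D_j\|_F^2$. Since $\sum_j\|D_j\|_F^4\le Cd^3$, Hoeffding's inequality places this trace within $d^{7/4}$ of its mean, except with superpolynomially small probability. Applying (8), we obtain with high probability, uniformly in $k\le d^{1/\gamma}$,

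$$|DL_k|=\Big(\frac12\sum_{j<k}\|D_j\|_F^2\Big)^{1/2}+o(d). \tag{23}$$

For $D=H$, summing the geometric series gives

$$\frac12\sum_{j\ge0}\|D_j\|_F^2\le\frac{\operatorname{tr}H}{2\lambda(2-\lambda)}=(1+o(1))\frac{r^2}{1+\eta}.$$

Thus $|HL_k|<r$ throughout the horizon. By induction in (22), the cap is never active and $M_k=L_k$. The moment bound on $X_k$ also gives, uniformly in $k$ with high probability,

$$S_k=\frac4{\sqrt h}M_k+\frac4h(X_k-X_0)=\frac4{\sqrt h}L_k+o\Big(\frac d{\sqrt h}\Big).$$

Since $4r=(1+\eta)\sqrt{2\pi}\operatorname{tr}H$, part (a) follows.

For $D=W$, $H\succeq\gamma I$, and $n/d\to\infty$, the geometric series gives

$$\frac12\sum_{j<n}\|D_j\|_F^2=(1+o(1))\frac{\operatorname{tr}(WH^{-1}W)}{4\lambda}=(1+\eta+o(1))\frac\pi8\operatorname{tr}H\,\operatorname{tr}(WH^{-1}W).$$

This quantity has order $d^2$. Substituting it into (23), squaring, and multiplying by $16/h$ proves part (b). ∎
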